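# The Price of Instance-Averaging: Exact Regret Exponents for Fractional-Linear Metrics with Corrupted Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to subpolynomial factors, the minimax regret of multioutput classification under instance-averaged fractional-linear metrics when each training label passes through a known channel. For every metric in a broad class and every identifiable channel, the regret is governed by a complex interpolation norm on a single output. For labels missing at random we compute this norm explicitly. The parametric rate available under micro-averaging can fail even when the denominator of the metric is bounded away from zero. It holds for all numbers of outputs exactly when the observed fraction of labels reaches an explicit threshold.

## 1 Introduction

Micro-averaged fractional-linear metrics are known to be statistically benign. Wang, Li, Yan and Koyejo [1] show that a weighted classifier built from the marginal class probabilities is optimal for them, however correlated the outputs are. They give a regret bound with a parametric sampling term when the denominator is bounded away from zero. They also apply their method to movie ratings, treating the unobserved ratings as missing at random.

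The same work identifies instance-averaging with micro-averaging at the population level, by taking expectations before forming the ratio. The instance average reported on a test set has a different limit, namely the expected ratio, which depends on the joint law of the outputs. Missing or noisy labels obscure the joint law much more than they obscure the marginals. We therefore ask: *for which metrics and which corruptions does the parametric rate extend to the expected ratio, and what is the best rate when it does not?*

With $N$ examples and $M=N^{o(1)}$ outputs, we show that the minimax regret is

$$N^{o(1)}\ \sup_{s\ge0}\ \inf_{0\le\theta\le1}\ N^{-\theta/2}\max_k\big\|e^{-sB_k}\big\|_{(\theta)}^{M}.$$

Here $B_k$ is a column of the denominator matrix. The norm interpolates between the maximum norm and the cost of unbiased estimation from one corrupted label.

**Main contributions:**

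1. We prove this formula for every identifiable channel. The lower bound applies to all learners and needs no features.
2. We evaluate the norm when each label is observed with probability $p$. The worst-case exponent depends on the metric only through the largest ratio $\kappa$ within a column of $B$. The parametric rate holds for all $M$ if and only if
$$p\ \ge\ \sin^2\Big(\tfrac12\sup_{0<u<1}(\arccos u^\kappa-\arccos u)\Big).$$
We give the exact exponent below this threshold.
3. We find the corresponding threshold for binary label flips. We also show that any positive flip rate rules out a polynomial sample size for the F-measure.

### 1.1 Related Work

Narasimhan et al. [3] analyze bisection for multiclass fractional-linear metrics. Koyejo et al. [2] introduce the population convention for instance-averaging followed in [1]. Jain and Natarajan [4] prove regret bounds with missing labels under a similar convention. Waegeman et al. [5] show that the expected F-measure depends on more than the marginals. Schultheis and Babbar [6] derive unbiased estimates of non-decomposable losses from missing labels and observe that their variance can explode.

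The closest statistical results concern population recovery, whose core task is to estimate the probability of one string from corrupted samples. Following Moitra and Saks [7], Polyanskiy, Suresh and Wu [8] used the three-lines theorem to obtain the exponent $\min\{1,p/(1-p)\}$ for erasures. They also proved superpolynomial lower bounds for bit flips. De, O'Donnell and Servedio [9] obtained overlapping results independently. Our limiting case $\kappa=\infty$ has the same exponent, and we use the conformal map of [8] there. To our knowledge, the formula for general channels and the exponents for finite $\kappa$ are new.

Polyanskiy and Wu [10], building on Donoho and Liu [11], characterize the risk of estimating a linear functional by a $\chi^2$-modulus. We use the same bias–variance duality. In our setting that modulus is an optimization over distributions on $[K]^M$. We reduce it to one output, and we turn hardness of estimation into hardness of prediction. The reduction applies the tensor power trick to the classical comparison of real and complex interpolation [13]. Related asymptotics for norms on tensor powers appear in Finski [14].

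## 2 Problem Setup and Notation

An example is a pair $(X,Y)$ with $Y\in[K]^M$, $K\ge2$, drawn from an arbitrary distribution. The learner sees $N$ independent copies of $(X,O)$. Given $(X,Y)$, the symbols $O_m\sim T(\cdot\mid Y_m)$ are independent. The channel $T$ is known and has a finite alphabet with no unused symbols. It is identifiable, meaning that the $K$ distributions $T(\cdot\mid i)$ are linearly independent.

Labels are *missing at random* if $O_m=Y_m$ with probability $p\in(0,1)$ and $O_m={?}$ otherwise.

**Performance Metrics.** For a $K\times K$ matrix $A$, labels $y$ and a prediction $h$ in $[K]^M$, write $S_A(y,h)=\sum_m A_{y_mh_m}$. The score on one instance and the instance-averaged utility of a classifier are

$$\psi_h(y)=\frac{S_A(y,h)}{S_B(y,h)}\quad(0/0=1),\qquad \mathcal U(\mathbf h)=\mathbb E\,\psi_{\mathbf h(X)}(Y).$$

**Assumption 1.** The matrix $B$ is rational, $A\neq0$, and $A_{kk}=B_{kk}$ for all $k$. For $i\ne k$, we have $0\le A_{ik}<B_{ik}$ and $A_{ik}\le A_{kk}$.

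Thus scores lie in $[0,1]$ and equal one exactly on correct predictions. Put $\kappa=\max_k(\max_iB_{ik}/\min_iB_{ik})\in[1,\infty]$.

*Table 1. Examples, with the critical observation probability from Corollary 2.*

| Metric | $A_{ik}$ | $B_{ik}$ | $\kappa$ | $p_c$ |
|---|---|---|---|---|
| Ordinal | $1-\frac{\lvert i-k\rvert}{K-1}$ | $1$ | $1$ | $0$ |
| Rogers–Tanimoto | $[i=k]$ | $1+[i\ne k]$ | $2$ | $\frac12-\frac5{6\sqrt3}\approx0.019$ |
| Normalized weighted accuracy | $a_i[i=k]$ | $a_i$ | $\max a/\min a$ | $\approx0.045$ at $\kappa=3$; $\approx0.069$ at $\kappa=4$ |
| Micro-$F_1$ | $2[i=k\ne1]$ | $[i\ne1]+[k\ne1]$ | $\infty$ | $1/2$ |

**Definition 1 (Minimax regret).** Fix a finite nonempty instance space. Let $R(M,N)$ be the infimum over learners of the supremum over distributions of $\max_{\mathbf h}\mathcal U(\mathbf h)-\mathbb E\,\mathcal U(\hat{\mathbf h})$.

**Notation.** For $g:[K]^m\to\mathbb C$, define

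$$\|g\|_{(0)}=\max_y|g(y)|,\qquad \|g\|_{(1)}=\min_{\hat g}\max_y\ \mathbb E\big[|\hat g(O)|^2\mid Y=y\big]^{1/2}.$$

The minimum is over estimators with $\mathbb E[\hat g(O)\mid Y=y]=g(y)$ for all $y$. For $0<\theta<1$, Calderón's interpolation norm [12] is

$$\|g\|_{(\theta)}=\inf_{f(\theta)=g}\ \max_{j\in\{0,1\}}\ \sup_{\operatorname{Re}z=j}\|f(z)\|_{(j)}.$$

Here $f$ ranges over *admissible* functions: bounded and continuous on $0\le\operatorname{Re}z\le1$, and holomorphic inside.

We write $\langle\xi,g\rangle=\sum_y\xi(y)g(y)$ and denote dual norms by $\|\cdot\|^*_{(\theta)}$. In particular $\|\cdot\|^*_{(0)}$ is the $\ell_1$ norm. The vector $e^{-sB_k}$ has entries $e^{-sB_{ik}}$, $i\in[K]$. Constants may depend on $A$, $B$ and $T$.

## 3 Minimax Regret of Instance-Averaged Metrics

### 3.1 The Rate for a General Channel

Define

$$\Lambda_\theta(s)=\max_k\|e^{-sB_k}\|_{(\theta)},\qquad \rho(M,N)=\sup_{s\ge0}\ \inf_{0\le\theta\le1}N^{-\theta/2}\Lambda_\theta(s)^M.$$

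Taking $s=0$ shows $\rho\ge N^{-1/2}$, and taking $\theta=0$ shows $\rho\le1$.

**Theorem 1 (Upper bound).** Let $\mathcal H$ be a finite class of deterministic classifiers on any instance space. For all $M\ge1$, $N\ge2$ and $\delta\in(0,1/2]$, some learner satisfies, with probability at least $1-\delta$,

$$\max_{\mathbf h\in\mathcal H}\mathcal U(\mathbf h)-\mathcal U(\hat{\mathbf h})\le C\log N\,\sqrt{\log(|\mathcal H|/\delta)}\ \rho(M,N).$$

**Theorem 2 (Minimax regret).** If $N\to\infty$ and $M=N^{o(1)}$, then $R(M,N)=N^{o(1)}\rho(M,N)$.

### 3.2 The Worst Number of Outputs

Let

$$\theta^*=\sup\{\theta\in[0,1]:\ \Lambda_\theta(s)\le1\text{ for all }s\ge0\}.$$

**Corollary 1 (Best exponent uniform in $M$).**

(a) $\rho(M,N)\le N^{-\theta^*/2}$ for all $M$ and $N$.

(b) For each $\theta>\theta^*$ there is $\mu>0$ such that $R(\lceil\mu\log N\rceil,N)\ge N^{-\theta/2}$ for all large $N$.

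(c) $\theta^*=1$ if and only if $\Lambda_1(s)\le1$ for all $s$.

So $\mathrm{poly}(M)\,\varepsilon^{-2/\theta}$ examples suffice for regret $\varepsilon$ when $0<\theta<\theta^*$, and do not suffice when $\theta>\theta^*$.

Micro-averaging has no such obstruction. Each entry of the averaged confusion matrix has a bounded unbiased estimator. If the denominator is bounded below, Hoeffding's inequality gives regret $O(\sqrt{\log(|\mathcal H|/\delta)/N})$ through every identifiable channel.

Under instance-averaging, a positive denominator gives a weaker guarantee.

**Proposition 1 (Positive denominators).** If all entries of $B$ are positive, then $\theta^*>0$, and $\rho(M,N)=N^{-1/2}$ whenever $M\ge C\log N$.

For such a metric with $\theta^*<1$, the regret is therefore not monotone in $M$. Its exponent is parametric for $M=o(\log N)$, deteriorates at $M=\Theta(\log N)$, and then becomes parametric again.

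## 4 Explicit Rates for Missing and Noisy Labels

### 4.1 Labels Missing at Random

**Theorem 3 (The interpolation norm for missing labels).** Let $v\in\mathbb R_+^K$ have largest entry $u$ and smallest entry $u'$. For $0\le\theta\le1$,

$$\|v\|_{(\theta)}=\sup_{w_0,w_1\ge0}\ \frac{\frac{u+u'}2+\frac{u-u'}2\cosh\big((1-\theta)w_0+\theta w_1\big)}{(\cosh w_0)^{1-\theta}\,(1+p\sinh^2w_1)^{\theta/2}}.$$

This expresses $\rho(M,N)$ through elementary functions. With the convention $u^\infty=0$, put

$$E_\kappa(w)=\sup_{0<u<1}\Big(u\cosh^2\frac w2-u^\kappa\sinh^2\frac w2\Big).$$

**Corollary 2 (Exponent for missing labels).** The exponent $\theta^*$ is the largest $\theta\in[0,1]$ such that

$$E_\kappa\big((1-\theta)w_0+\theta w_1\big)\le(\cosh w_0)^{1-\theta}(1+p\sinh^2w_1)^{\theta/2}\quad\text{for all }w_0,w_1\ge0.\tag{1}$$

In particular:

(a) $\theta^*=1$ if and only if $p\ge p_c(\kappa):=\sin^2\big(\frac12\sup_{0<u<1}(\arccos u^\kappa-\arccos u)\big)$.

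(b) For $1<\kappa<\infty$, let $\ell=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Then
$$\theta^*\ge\min\Big\{1,\frac{2\ell}{\log(1/p)}\Big\},\qquad\text{and}\qquad\theta^*\sim\frac{2\ell}{\log(1/p)}\ \text{ as }p\to0.$$

(c) For $\kappa=\infty$, $\theta^*=\min\{1,p/(1-p)\}$, the exponent of [8].

For scale, about $6.3\%$ of the ratings are observed in the MovieLens data of [1]. At that density, every metric with $\kappa\le3$ keeps the parametric rate uniformly in $M$, and every metric with $\kappa\ge4$ loses it.

### 4.2 Noisy Labels

**Proposition 2 (Label noise).**

(a) Let $K=2$ and $\kappa>1$, and flip each label with probability $\eta\in(0,1/2)$. Then $\theta^*=1$ if and only if
$$\frac{\eta(1-\eta)}{(1-2\eta)^2}\le\inf_{0<u<1}\frac{1-u^2}{(u-u^\kappa)^2}.$$
For $\kappa=2$ the right side is $(11+5\sqrt5)/2$, and the critical flip rate is about $0.426$.

(b) For any $K$ and $T$, suppose that $B_{kk}=0$ and $\operatorname{supp}T(\cdot\mid i)\subseteq\operatorname{supp}T(\cdot\mid k)$ for some $i\ne k$. Then $\theta^*=0$.

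## 5 Conclusion

We have identified exactly when the parametric guarantee for micro-averaged fractional-linear metrics extends to instance-averaging with corrupted outputs, and the optimal exponent when it does not. The results are statistical and assume a known channel. Efficient search for the best prediction, and the subpolynomial factors in Theorem 2, are left open.

## References

1. X. Wang, R. Li, B. Yan, O. Koyejo. Consistent classification with generalized metrics. arXiv:1908.09057, 2019.
2. O. Koyejo, N. Natarajan, P. Ravikumar, I. Dhillon. Consistent multilabel classification. NeurIPS, 2015.
3. H. Narasimhan, H. Ramaswamy, A. Saha, S. Agarwal. Consistent multiclass algorithms for complex performance measures. ICML, 2015.
4. P. Jain, N. Natarajan. Regret bounds for non-decomposable metrics with missing labels. arXiv:1606.02077, 2016.
5. W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. JMLR, 2014.
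6. E. Schultheis, R. Babbar. Unbiased loss functions for multilabel classification with missing labels. arXiv:2109.11282, 2021.
7. A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
8. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
9. A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.
10. Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
11. D. Donoho, R. Liu. Geometrizing rates of convergence, II. Annals of Statistics, 1991.
12. A. P. Calderón. Intermediate spaces and interpolation, the complex method. Studia Mathematica, 1964.
13. J. Bergh, J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976.
14. S. Finski. Submultiplicative norms and filtrations on section rings. Preprint, 2022.

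## Appendix A. Properties of the Norms

We use Calderón's duality theorem [12; 13, Corollary 4.5.2]: in finite dimensions, the dual of an interpolation norm equals the interpolation norm of the two dual norms.

We also use the harmonic measure of the strip at $\theta$. It has mass $1-\theta$ on the left boundary line and mass $\theta$ on the right. Integration against it reproduces admissible functions at $\theta$, and bounds from above the value at $\theta$ of any bounded continuous subharmonic function.

Jensen's inequality gives $\|g\|_{(0)}\le\|g\|_{(1)}$, and both norms equal one on the constant function $\mathbf 1$. Hence

$$|\langle\xi,\mathbf 1\rangle|\le\|\xi\|^*_{(1)}\le\|\xi\|^*_{(0)}.$$

The maximum principle and the choice $f(z)=(\|g\|_{(0)}/\|g\|_{(1)})^{z-\theta}g$ give

$$\|g\|_{(0)}\le\|g\|_{(\theta)}\le\|g\|_{(0)}^{1-\theta}\|g\|_{(1)}^\theta.\tag{2}$$

Fix $c_T\ge1$ with $\|v\|_{(1)}\le c_T\|v\|_{(0)}$ on $\mathbb C^K$. For a measure $\xi$ on $[K]^m$, write $\xi T$ for its image under the product channel.

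**Lemma 1.** We have

$$\big(\|\xi\|^*_{(1)}\big)^2=\min_\pi\sum_o\frac{|\xi T(o)|^2}{\pi T(o)},\tag{3}$$

where $\pi$ ranges over distributions on $[K]^m$ and terms $0/0$ are omitted. For every $\theta\in[0,1]$, both $\|\cdot\|_{(\theta)}$ and $\|\cdot\|^*_{(\theta)}$ are submultiplicative under tensor products.

*Proof.* The sum in (3) equals $\sup_{\hat g}\big(2\operatorname{Re}\langle\xi T,\hat g\rangle-\langle\pi T,|\hat g|^2\rangle\big)$. The expression is concave in $\hat g$ and linear in $\pi$, so the minimax theorem applies. It turns the right side of (3) into $\sup_g\big(2\operatorname{Re}\langle\xi,g\rangle-\|g\|_{(1)}^2\big)$, which is the left side.

Submultiplicativity is clear for $\theta=0$. For $\theta=1$, multiply the estimators, or multiply the distributions $\pi$ in (3). For other $\theta$, take tensor products of admissible functions, using the duality theorem for the dual norms. ∎

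**Lemma 2.** For $t>0$, define the norm $\operatorname{err}_t(g)=\min_{g=a+b}\big(\|a\|_{(0)}+\|b\|_{(1)}/t\big)$. Then $\operatorname{err}_t(g)\le t^{-\theta}\|g\|_{(\theta)}$. The same holds with all three norms replaced by their duals.

*Proof.* The cases $\theta\in\{0,1\}$ are immediate. Otherwise take an admissible $f$ with $f(\theta)=g$ and boundary norms at most $c$. Let $a$ and $b$ be the integrals of $t^{z-\theta}f(z)$ over the left and right lines against harmonic measure. Then $g=a+b$, with $\|a\|_{(0)}\le(1-\theta)t^{-\theta}c$ and $\|b\|_{(1)}\le\theta t^{1-\theta}c$. The dual case is identical. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

We first show that for every $h\in[K]^M$ and $n\ge1$,

$$\operatorname{err}_{\sqrt n}(\psi_h)\le\varepsilon:=C(1+\log n)\,\rho(M,n).\tag{4}$$

The function $e^{-sS_B(\cdot,h)}$ is the tensor product of the vectors $e^{-sB_{h_m}}$. By Lemmas 1 and 2, its $\operatorname{err}_{\sqrt n}$ norm is at most $\rho(M,n)$.

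Let $J=\{m:B_{h_mh_m}>0\}$, and let $b_{\min}$ be the smallest positive entry of $B$. By Assumption 1, only outputs in $J$ contribute to $S_A$, and $S_B\ge b_{\min}|J|$. If $J$ is empty, then $\psi_h=\lim_{s\to\infty}e^{-sS_B}$ and (4) follows. Otherwise put $s_1=\log n/(b_{\min}|J|)$ and write

$$\psi_h=\sum_{m\in J}\int_0^{s_1}A_{y_mh_m}e^{-sS_B}\,ds+\psi_h\,e^{-s_1S_B}.$$

The last term is uniformly at most $1/n\le\rho(M,n)$. By (2), multiplying one tensor factor entrywise by a column of $A$ increases each of its $\theta$-norms by a factor of at most $c_T\max A$. So each integrand has $\operatorname{err}_{\sqrt n}$ norm $O(\rho(M,n))$. Since $|J|s_1=\log n/b_{\min}$, this proves (4).

By (4), after taking real parts, each $\psi_h$ has an estimator $\hat g_h$ with conditional bias at most $\varepsilon$ and conditional second moment at most $n\varepsilon^2$. By Chebyshev's inequality, the mean of $\hat g_{\mathbf h(X)}(O)$ over $n$ examples is within $3\varepsilon$ of $\mathcal U(\mathbf h)$ with probability at least $3/4$.

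Let $L=\lceil8\log(|\mathcal H|/\delta)\rceil$. The theorem is trivial if $N<L$. Otherwise form $L$ groups of $n=\lfloor N/L\rfloor$ examples, and return the classifier with the largest median of group means. Each median errs by more than $3\varepsilon$ with probability at most $e^{-L/8}$. So the regret is at most $6\varepsilon$ with probability at least $1-\delta$. Finally, $\rho(M,n)\le\sqrt{2L}\,\rho(M,N)$. ∎

### B.2 Proof of Proposition 1

As $s\to0$, the vector $e^{-sB_k}-\mathbf 1$ has a real unbiased estimator $\hat u=O(s)$. Given class $i$, the second moment of $1+\hat u$ is $1-2sB_{ik}+O(s^2)$. Hence $\Lambda_1(s)\le1$ on some interval $[0,s_2]$ with $s_2>0$, and by (2) the same holds for every $\Lambda_\theta$.

For $s\ge s_2$, (2) gives $\Lambda_\theta(s)\le c_T^\theta e^{-s_2b_{\min}}$, which is at most one for small $\theta$. So $\theta^*>0$. Choosing $\theta=1$ for $s\le s_2$ and $\theta=0$ otherwise gives $\rho\le\max\{N^{-1/2},e^{-s_2b_{\min}M}\}$. ∎

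## Appendix C. Proof of Theorem 2

The upper bound is Theorem 1 with $\delta=1/N$ and $\mathcal H$ the set of all deterministic classifiers, for which $\log|\mathcal H|=O(M)$.

For the lower bound we concentrate $X$ on one point. We construct a signed measure that is almost invisible through the channel, show that it separates two predictions, and convert this separation into regret.

### C.1 Signed Measures Hidden by the Channel

A *block* of length $m$ consists of a prediction $g\in[K]^m$ and a real signed measure $\Delta$ on $[K]^m$. Its transform is $F(s)=\langle\Delta,e^{-sS_B(\cdot,g)}\rangle$. Transforms multiply under tensor products of blocks.

**Lemma 3.** Fix $s\ge0$. Let $\mathcal S$ be the set of points

$$(x_0,x_1)=\tfrac1m\big(\log\|\Delta\|^*_{(0)},\ \log\|\Delta\|^*_{(1)}\big)$$

given by blocks of any length with $F(s)=1$. Then for $\theta\in[0,1]$,

$$\inf_{x\in\mathcal S}\big((1-\theta)x_0+\theta x_1\big)=-\log\Lambda_\theta(s).$$

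In particular, $\theta\mapsto\log\Lambda_\theta(s)$ is convex and lower semicontinuous.

*Proof.* Write $\Lambda=\Lambda_\theta(s)$. For a block with $F(s)=1$, Lemma 2 with $t=\|\Delta\|^*_{(0)}/\|\Delta\|^*_{(1)}$ gives

$$1\le\|\Delta\|^*_{(0)}\operatorname{err}_t(e^{-sS_B})\le\big(\|\Delta\|^*_{(0)}\big)^{1-\theta}\big(\|\Delta\|^*_{(1)}\big)^\theta\Lambda^m.$$

This proves "$\ge$".

Conversely, choose $v=e^{-sB_k}$ and $\xi\in\mathbb C^K$ with $\|\xi\|^*_{(\theta)}=1$ and $\langle\xi,v\rangle=\Lambda$. Taking real parts increases neither endpoint dual norm. So for $\theta\in\{0,1\}$ the block $(k,\operatorname{Re}\xi/\Lambda)$ suffices.

Let $0<\theta<1$. By Lemmas 1 and 2, for each integer $j$ we can write

$$\xi^{\otimes m}=a_j+b_j,\qquad\|a_j\|^*_{(0)}\le2^{-j\theta},\qquad\|b_j\|^*_{(1)}\le2^{j(1-\theta)}.$$

Put $d_j=a_j-a_{j+1}=b_{j+1}-b_j$. Then $(\|d_j\|^*_{(0)})^{1-\theta}(\|d_j\|^*_{(1)})^\theta\le3$, and

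$$\xi^{\otimes m}=b_{-J}+a_J+\sum_{j=-J}^{J-1}d_j.$$

The pairings of $b_{-J}$ and $a_J$ with $v^{\otimes m}$ have modulus at most $2^{-J(1-\theta)}c_T^m$ and $2^{-J\theta}$. For a suitable $J=O(m)$, both are at most $\Lambda^m/4$. Hence some $j$ satisfies $\langle\operatorname{Re}d_j,v^{\otimes m}\rangle\ge\Lambda^m/(4J)$.

Normalize $\operatorname{Re}d_j$ and take $g=(k,\dots,k)$. This block has $(1-\theta)x_0+\theta x_1\le-\log\Lambda+\frac1m\log(12J)$. Let $m\to\infty$. ∎

**Lemma 4.** Suppose $r<\inf_\theta(\log\Lambda_\theta(s)-\theta\tau)$. Then some block, of some length $m$, satisfies

$$\|\Delta\|^*_{(0)}\le1,\qquad\|\Delta\|^*_{(1)}\le e^{-\tau m},\qquad F(s)>e^{rm}.$$

*Proof.* The minimax theorem, with $\theta$ in the compact set $[0,1]$, and Lemma 3 give

$$\inf_{x\in\operatorname{conv}\mathcal S}\max\{x_0,\ x_1+\tau\}=\sup_\theta\big(\theta\tau-\log\Lambda_\theta(s)\big)<-r.$$

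So some finite convex combination with rational weights has $x_0<-r$ and $x_1<-r-\tau$. Tensor the corresponding blocks, repeating each so that its share of the total length $m$ equals its weight. By Lemma 1, the product has $F(s)=1$ and dual norms strictly below $e^{-rm}$ and $e^{-(r+\tau)m}$. Multiply it by a number slightly larger than $e^{rm}$. ∎

### C.2 Separating Two Predictions

A large transform at one value of $s$ could cancel in the integral over $s$. The next lemma prevents this by making the integrand keep one sign.

**Lemma 5.** Fix a block of length $m$ with $F(s_0)>\beta>0$ for some $s_0\ge0$. For all large $M$ there are $n=M/m-O(1)$, predictions $h,h'\in[K]^M$, and a real measure $\xi=\nu\otimes\Delta^{\otimes n}$ with $\|\nu\|^*_{(0)}=1$, such that

$$|\langle\xi,\psi_h-\psi_{h'}\rangle|\ge\beta^n.$$

*Proof.* Put $D=B-A$. Since $A\ne0$, some class $k$ has $b:=B_{kk}>0$. Choose $j\ne k$, and put $b'=B_{kj}>0$ and $d=D_{kj}>0$.

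On the first output set $y_1=h_1=k$ and $h'_1=j$. Elsewhere let $h=h'$. Let $U$ and $V$ be the sums of the entries of $D$ and $B$ over outputs $2,\dots,M$. Then

$$\psi_h-\psi_{h'}=\frac{d+U}{b'+V}-\frac U{b+V}.\tag{5}$$

We remove the dependence on $U$ in each of three cases.

*Case 1: $b=b'$.* Then (5) equals $d/(b+V)$.

*Case 2: $b\ne b'$, and some $\gamma$ satisfies $D_{il}=\gamma(B_{il}-B_{ll})$ for all $i,l$.* Then $\gamma\ne0$ and $d=\gamma(b'-b)$. Also $U=\gamma(V-H)$, where $H=\sum_{t\ge2}B_{h_th_t}\ge0$ does not depend on $y$. So (5) equals

$$\gamma(b+H)\Big(\frac1{b+V}-\frac1{b'+V}\Big).$$

*Case 3: $b\ne b'$ and no such $\gamma$ exists.* Since $D$ has zero diagonal, it lies outside the span of $B$ and the indicator matrices of the columns. As $B$ is rational, there is an integer matrix $Z$ with zero column sums, $\langle Z,B\rangle=0$ and $\langle Z,D\rangle\ne0$.

The positive and negative parts of $Z$ are the confusion counts of two label strings $y^+,y^-$ against one common prediction. Reserve a fixed number of outputs for that prediction, and give them the measure $\frac12(\delta_{y^+}-\delta_{y^-})$. The two strings contribute equally to $V$. Integrating (5) over these outputs gives

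$$\tfrac12\langle Z,D\rangle\Big(\frac1{b'+V}-\frac1{b+V}\Big).$$

In all cases, fill the remaining outputs with the largest possible even number $n$ of copies of the block. On the fewer than $2m$ outputs left over, set both label and prediction to class 1. Using $1/x=\int_0^\infty e^{-sx}ds$, we get

$$\langle\xi,\psi_h-\psi_{h'}\rangle=c_M\int_0^\infty w(s)\,e^{-sV_0}F(s)^n\,ds.$$

Here $|c_M|$ is bounded away from zero, $V_0\ge0$ is bounded in $M$, and $w(s)$ is $e^{-sb}$ or $|e^{-sb}-e^{-sb'}|$. The integrand is nonnegative because $n$ is even. On some fixed interval in $(0,\infty)$ we have $F\ge\beta'>\beta$. The claim follows for large $n$. ∎

### C.3 From Separation to Regret

The predictions in Lemma 5 need not be optimal together. We replace them by a pair that is.

**Lemma 6.** Let $h,h'\in[K]^M$, and let $\xi$ be real with $\|\xi\|^*_{(0)}\le1$ and $\|\xi\|^*_{(1)}\le N^{-1/2}$. Put $\Gamma=|\langle\xi,\psi_h-\psi_{h'}\rangle|-|\langle\xi,\mathbf 1\rangle|$. Then

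$$R(M,N)\ge c\,\Gamma\,(M+1)^{-2K^2-1}.$$

*Proof.* Assume $\Gamma>0$. Let $\pi$ attain (3), and put $\xi'=\xi-\langle\xi,\mathbf 1\rangle\pi$. Then $\xi'$ has total mass zero, and

$$\|\xi'\|^*_{(0)}\le2,\qquad\sum_o\frac{\xi'T(o)^2}{\pi T(o)}\le\frac1N,\qquad|\langle\xi',\psi_h-\psi_{h'}\rangle|\ge\Gamma.$$

The distribution $Q=\frac12\big(\pi+|\xi'|/\|\xi'\|^*_{(0)}\big)$ dominates both $\pi/2$ and $|\xi'|/4$.

By Assumption 1 there is $c_0\in(0,1]$ with $\psi_g(y)\le1-c_0/M$ whenever $g\ne y$. Put $\epsilon=c_0/(2M)$ and

$$P_t=(1-\epsilon)\big((1-t)\delta_h+t\delta_{h'}\big)+\epsilon Q,\qquad0\le t\le1.$$

Since $2\epsilon(1-\epsilon)\ge\epsilon$, the prediction $h$ is optimal for $P_0$, and $h'$ is optimal for $P_1$.

The function $t\mapsto\max_g\langle P_t,\psi_g\rangle$ is convex and piecewise linear. Each slope has the form $(1-\epsilon)(\psi_g(h')-\psi_g(h))$, which is determined by two matrices of confusion counts. So there are at most $W=(M+1)^{2K^2}$ pieces.

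List $h$, then one optimal prediction for each piece in order, then $h'$. Consecutive entries are both optimal at a common $t$. By the triangle inequality, some $P_t$ has two optimal predictions $g,g'$ with

$$\langle\xi',\psi_g-\psi_{g'}\rangle\ge\Gamma/(W+1).$$

The measures $P_\pm=P_t\pm\epsilon\xi'/4$ are distributions. For any prediction $f$, its regrets under $P_+$ and $P_-$ sum to at least

$$\langle P_+,\psi_g\rangle+\langle P_-,\psi_{g'}\rangle-2\langle P_t,\psi_f\rangle\ \ge\ \frac{\epsilon\Gamma}{4(W+1)}.$$

Since $P_t\ge\epsilon\pi/2$, we have $\chi^2(P_\pm T\,\|\,P_tT)\le\epsilon/(8N)\le1/(16N)$. The two laws of the training sample are therefore within total variation distance $\sqrt{e^{1/16}-1}<1/2$. Hence every learner has expected regret at least $\epsilon\Gamma/(16(W+1))$ under one of $P_\pm$. ∎

Taking any $h\ne h'$ and $\xi=(\delta_h-\delta_{h'})/(2\sqrt N)$ gives

$$R(M,N)\ge N^{-1/2}(M+1)^{-O(1)}.\tag{6}$$

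### C.4 Completing the Proof

Put $\tau_N=\log N/(2M)$ and

$$G(\tau)=\sup_s\inf_\theta\big(\log\Lambda_\theta(s)-\theta\tau\big).$$

Then $\rho(M,N)=e^{MG(\tau_N)}$. The function $G$ is 1-Lipschitz, and $G(\tau)\ge-\tau$. By passing to subsequences we may assume $\tau_N\to\tau\in[0,\infty]$.

*Suppose $\tau=\infty$.* Then $\rho\le c_T^MN^{-1/2}=N^{-1/2+o(1)}$, and (6) suffices.

*Suppose $0<\tau<\infty$.* If $G(\tau)=-\tau$, then (6) again suffices. Otherwise fix $r\in(-\tau,G(\tau))$ and choose $\tau'>\tau$ with $G(\tau')>r$. Apply Lemma 4 with $\tau'$ and a suitable $s$, and then Lemma 5. We obtain $\xi,h,h'$ with

$$\|\xi\|^*_{(0)}\le1,\qquad\|\xi\|^*_{(1)}\le e^{-\tau'M+O(1)},\qquad|\langle\xi,\psi_h-\psi_{h'}\rangle|\ge e^{rM-O(1)}.$$

For large $N$ the second norm is at most $N^{-1/2}$. Hence $|\langle\xi,\mathbf 1\rangle|\le N^{-1/2}=o(e^{rM})$. Lemma 6 gives $R\ge e^{rM}N^{-o(1)}$. Since $M=O(\log N)$, letting $r\uparrow G(\tau)$ settles this case.

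*Suppose $\tau=0$.* If $B$ has positive entries, use Proposition 1 and (6). Otherwise $B_{kk}=0$ for some $k$. Fix $\tau''>0$ and run the preceding case with $\lfloor\log N/(2\tau'')\rfloor$ outputs. Then pad to $M$ outputs with label and prediction both equal to $k$. This preserves the pairing and increases neither dual norm. As $M=N^{o(1)}$, Lemma 6 and (6) give

$$R(M,N)\ge N^{G(\tau'')/(2\tau'')-o(1)}.$$

Taking the supremum over $\tau''$ finishes the proof, because $\rho(M,N)=N^{G(\tau_N)/(2\tau_N)}$. ∎

### C.5 Proof of Corollary 1

By Lemma 3 and $\Lambda_0\le1$, the set defining $\theta^*$ is the closed interval $[0,\theta^*]$. This gives (a) and (c).

If $\theta^*=1$, part (b) follows from (6). Otherwise choose $\theta_1\in(\theta^*,\min\{\theta,1\})$ and $s$ with $\Lambda_{\theta_1}(s)>1$. Let $\tau$ be a subgradient of $\vartheta\mapsto\log\Lambda_\vartheta(s)$ at $\theta_1$. It is positive because $\Lambda_0(s)\le1$. Then

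$$G(\tau)\ge\log\Lambda_{\theta_1}(s)-\theta_1\tau>-\theta_1\tau.$$

Apply Theorem 2 with $\mu=1/(2\tau)$. ∎

## Appendix D. Proofs for Missing and Noisy Labels

### D.1 Proof of Theorem 3

For $\xi\in\mathbb C^K$, write $\sigma=\sum_i\xi_i$. Minimizing over $\pi$ in (3) gives

$$\big(\|\xi\|^*_{(1)}\big)^2=(1-p)|\sigma|^2+p\Big(\sum_i|\xi_i|\Big)^2.$$

Put $\bar v=(u+u')/2$ and $d=(u-u')/2$. Let $\phi_0(w)=\cosh w$ and $\phi_1(w)=(1+p\sinh^2w)^{1/2}$. Both are log-convex, because $\phi_0$ and $\phi_1^2=1-\frac p2+\frac p2\cosh2w$ are positive combinations of exponentials. First let $0<\theta<1$.

*Lower bound.* Choose distinct $i,j$ with $v_i=u$ and $v_j=u'$. Put $w(z)=(1-z)w_0+zw_1$ and

$$\xi(z)=\phi_0(w_0)^{z-1}\phi_1(w_1)^{-z}\Big(\cosh^2\tfrac{w(z)}2\ \delta_i-\sinh^2\tfrac{w(z)}2\ \delta_j\Big).$$

The vector in parentheses has sum one and $\ell_1$ norm $\cosh\operatorname{Re}w(z)$. So $\xi$ is admissible, with dual norm one on both boundary lines. By duality, $\|v\|_{(\theta)}\ge\langle\xi(\theta),v\rangle$, which is the ratio in the theorem.

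*Upper bound.* Let $\xi(z)$ be admissible with boundary dual norms at most one. By duality it suffices to bound $|\langle\xi(\theta),v\rangle|$. Write $v_i=\bar v+dt_i$ with $t_i\in[-1,1]$, and put $\alpha=\sum_it_i\xi_i$. Then

$$\langle\xi,v\rangle=\bar v\sigma+d\alpha,\qquad\tfrac12\big(|\alpha+\sigma|+|\alpha-\sigma|\big)\le\sum_i|\xi_i|.$$

Let $r_\pm$ be the roots of $r^2-2\alpha r+\sigma^2$. For suitable square roots, $\alpha\pm\sigma=\frac12(\sqrt{r_+}\pm\sqrt{r_-})^2$. The parallelogram law gives $|\alpha+\sigma|+|\alpha-\sigma|=|r_+|+|r_-|$.

Put $Z=\max|r_\pm|$ and $S=|\sigma|$, so that $S\le Z$. Define $H(Z,S)=\frac12(Z+S^2/Z)$, with $H(0,0)=0$. Then $H(Z,S)=\frac12(|r_+|+|r_-|)$, and therefore

$$|\alpha|\le H(Z,S)\le\sum_i|\xi_i|.$$

On the convex cone $0\le S\le Z$, both partial derivatives of $H$ lie in $[0,1]$.

Fix $\epsilon>0$, and put $Z_\epsilon=\max\{Z,\epsilon\}$ and $S_\epsilon=\max\{S,\epsilon\}$. Their logarithms are bounded, continuous and subharmonic. For $Z_\epsilon$, this holds because the roots are locally holomorphic off the zeros of $\alpha^2-\sigma^2$, and isolated points are removable for continuous subharmonic functions. If $\alpha^2\equiv\sigma^2$, then simply $Z=|\alpha|$.

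Write $Z_\epsilon=S_\epsilon e^w$ with $w\ge0$, so that $H(Z_\epsilon,S_\epsilon)=S_\epsilon\cosh w$. The boundary conditions imply

$$S_\epsilon\,\phi_j(w)\le1+2\epsilon\quad\text{on }\operatorname{Re}z=j.$$

Let $w_j$ be the mean of $w$ on that line under normalized harmonic measure, and put $\bar w=(1-\theta)w_0+\theta w_1$. Let $\bar S$ be the geometric mean of $S_\epsilon$ over the whole boundary. The geometric mean of $Z_\epsilon$ is then $\bar Se^{\bar w}$. Jensen's inequality gives

$$\bar S\le(1+2\epsilon)\,\phi_0(w_0)^{\theta-1}\phi_1(w_1)^{-\theta}.$$

Subharmonicity gives $S(\theta)\le\bar S$ and $Z(\theta)\le\bar Se^{\bar w}$. By monotonicity of $H$,

$$|\langle\xi(\theta),v\rangle|\le\bar S\,(\bar v+d\cosh\bar w).$$

This is at most $1+2\epsilon$ times the supremum in the theorem. Let $\epsilon\to0$.

*Endpoints.* At $\theta=0$ both sides equal $u$. At $\theta=1$ the vector $\xi(1)$ from the lower bound gives "$\ge$". For "$\le$", use $|\langle\xi,v\rangle|\le\bar v|\sigma|+d\sum_i|\xi_i|$ and write $\sum_i|\xi_i|=|\sigma|\cosh w_1$. The case $\sigma=0$ follows by continuity. ∎

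### D.2 Proof of Corollary 2

The numerator in Theorem 3 equals $u\cosh^2\frac w2-u'\sinh^2\frac w2$, with $w=(1-\theta)w_0+\theta w_1$. As $s$ varies, a positive column with ratio $\kappa_k$ gives the pairs $(u,u')=(u,u^{\kappa_k})$. A column with a zero entry gives $u=1$ and $u'\to0$. So the supremum of the numerator over $s$ and $k$ is $E_\kappa(w)$. This proves (1).

Below, $u\in(0,1)$, $u'=u^\kappa$, and $\bar v,d$ are as in D.1.

(a) Write $u=\cos(\alpha-\beta)$ and $u'=\cos(\alpha+\beta)$, with $0\le\beta<\alpha$ and $\alpha+\beta\le\pi/2$. By Cauchy–Schwarz,

$$\bar v+d\cosh w=\cos\alpha\cos\beta+\sin\alpha\sin\beta\cosh w\le\sqrt{1+\sin^2\beta\,\sinh^2w}.$$

If $\beta>0$, equality holds at $\cosh w=\tan\alpha/\tan\beta>1$. So (1) holds at $\theta=1$ exactly when $\sin^2\beta\le p$ for all $u$. For $\kappa=2$ the maximum is at $u^2=1/3$, where $\cos2\beta=5/(3\sqrt3)$.

(b) We have $\cosh\ell=(\kappa+1)/(\kappa-1)$. Put $u=e^{-2t}$. Since $\sinh x/x$ is increasing,

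$$\frac{1-uu'}{u-u'}=\frac{\sinh((\kappa+1)t)}{\sinh((\kappa-1)t)}\ge\cosh\ell.$$

This rearranges to $(\cosh\ell-d)^2-\sinh^2\ell\ge\bar v^2$. Hence

$$\cosh(w-\ell)-d\cosh w=(\cosh\ell-d)\cosh w-\sinh\ell\sinh w\ge\bar v.$$

As $E_\kappa$ is nondecreasing on $[0,\infty)$, it follows that $E_\kappa(w)\le\cosh((w-\ell)_+)$.

Put $a=\frac12\log(1/p)$. Then $\sqrt p\sinh w\ge\sinh((w-a)_+)$, so $\phi_1(w)\ge\cosh((w-a)_+)$. By log-convexity of $\cosh$, the right side of (1) is at least $\cosh((w-\theta a)_+)$, where $w=(1-\theta)w_0+\theta w_1$. So (1) holds whenever $\theta a\le\ell$.

Conversely, fix $w>\ell$. The expression defining $E_\kappa(w)$ equals one at $u=1$ and has negative derivative there, so $E_\kappa(w)>1$. Take $\theta=w/a$, $w_0=0$ and $w_1=a$. The right side of (1) is at most $(5/4)^{\theta/2}$, which tends to one as $p\to0$. So (1) fails, and $\theta^*\le w/a$ for small $p$.

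(c) Here $E_\infty(w)=\cosh^2(w/2)$. Set $w_0=pw_1$ and compare the second-order terms in (1) as $w_1\to0$. This gives $(1-\theta)p+\theta\le2p$, that is, $\theta\le p/(1-p)$.

Conversely, suppose $\theta\in(0,1)$ satisfies this bound, and let $v\in[0,1]^K$. Following [8], take

$$f_i(z)=1-\frac{2\theta(1-v_i)}{z+\theta}.$$

Then $f(\theta)=v$, and $|f_i|\le1$ on the left line. On the right line, estimate $f$ by $1$ on the symbol $?$ and by $1+(f_i-1)/p$ on the symbol $i$. This estimator is unbiased, and it has modulus at most one because $\theta/p\le1+\theta$. So $\|v\|_{(\theta)}\le1$. ∎

### D.3 Proof of Proposition 2

(a) The unbiased estimator of $v\in\mathbb R^2$ is unique, and it gives

$$\|v\|_{(1)}^2=\max\{v_1^2,v_2^2\}+\frac{\eta(1-\eta)}{(1-2\eta)^2}(v_1-v_2)^2.$$

Apply Corollary 1(c). For $\kappa=2$ the infimum is attained where $u^2+u=1$, and equals $u^{-5}=(11+5\sqrt5)/2$.

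(b) Let $v=e^{-B_k}$, so that $v_k=1>v_i$. Suppose $\|v\|_{(\theta)}\le1$ for some $\theta\in(0,1)$. For $\epsilon\in(0,1)$, take an admissible $f$ with $f(\theta)=v$ and boundary norms at most $1+\epsilon$.

On the right line, let $\hat f$ be an optimal unbiased estimator of $f$. The support condition and Cauchy–Schwarz give

$$|f_i-f_k|^2\le C\operatorname{Var}(\hat f\mid Y=k)\le C\big((1+\epsilon)^2-|f_k|^2\big).$$

The last bracket is nonnegative on both lines. Its integral against harmonic measure is at most $3\epsilon$, because $f_k(\theta)=1$. On the left line, $|f_i-f_k|\le4$. Subharmonicity of $\log|f_i-f_k|$ and Jensen's inequality now give

$$|v_i-v_k|\le4^{1-\theta}(3C\epsilon/\theta)^{\theta/2}.$$

Letting $\epsilon\to0$ yields a contradiction. Hence $\theta^*=0$. ∎
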